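# The Gain of Joint over Separate Encoding of a Tuple of Multivariate Gaussian Sources: Sharp Bounds in Terms of Canonical Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint rate distortion function (RDF) of correlated sources presupposes one encoder that observes all of them. We determine the largest possible advantage of this encoder over separate encoders, for two jointly Gaussian vectors of arbitrary dimensions with nonsingular covariance and individual square-error criteria. If the canonical correlations are $d_1\ge d_2\ge\cdots$, the minimum sum rate of separate encoders exceeds the joint RDF by at most $\frac12\sum_j\log\big(1+d_j^2/(1+d_j)^2\big)$. This is less than 0.161 bit per nonzero canonical correlation, and for every list of canonical correlations some source attains it. Separate encoders can also operate at the joint RDF itself if both distortions are multiplied by $(1+d_1)/\sqrt{1+2d_1}<2/\sqrt3$, and this factor is optimal in the worst case. Finally, for $L$ Gaussian vectors with nonsingular covariance, the supremum of the ratio of the two rates is exactly $(1+\sqrt L)/2$.

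## I. Literature Review, Problem Formulation, and Main Contributions

### A. Literature Review

Gray [1] bounded the joint RDF of two sources from below by their marginal RDFs:

$$R_{X_1,X_2}(\Delta_1,\Delta_2)\ge R_{X_1}(\Delta_1)+R_{X_2}(\Delta_2)-I(X_1;X_2).\tag{1}$$

Xiao and Luo [2] computed the joint RDF of two scalar Gaussian random variables (RVs). Stylianou, Charalambous and Charalambous [3] treated two Gaussian vectors. They realized the optimal test channel as $\widehat X=HX+V$, reduced the joint RDF to a log-determinant program, exhibited a region where (1) is an equality, and rewrote the program in Hotelling's canonical variable form. Later formulas cover sources that are already in canonical form [4] and structured covariances with componentwise criteria [5].

The realization of [3] mixes $X_1$ and $X_2$, so the encoder needs both. For separate encoders with a common decoder, Berger [6] and Tung [7] gave an achievable region. It is optimal for two scalar Gaussian sources, by Oohama [8] and Wagner, Tavildar and Viswanath [9]. It is also sum-rate optimal for equicorrelated scalar sources with equal distortions [9], [10]. For Gaussian vectors, the outer bound of Wang and Chen [11] is tight at high resolution and under weak dependence. To our knowledge, the minimum sum rate for general vectors is unknown.

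Bounds on the loss caused by separate encoding, of a constant number of bits per coordinate, go back to Zamir [12]; see also Feng [13]. The work closest to ours is that of Yang and Xiong [14] and Yang, Zhang and Xiong [15], on scalar Gaussian sources. They found that the supremum of the loss is $\frac12\log_2\frac54$ bit for two sources. Under a non-degradedness assumption, they found about 0.1083 bit per source for many sources. Chen et al. [16] compare the two rates for equicorrelated scalars.

The scalar results cannot simply be added over canonical pairs. The transformation to canonical form is not orthogonal, so it does not preserve the distortion criteria, and in general neither coding problem splits into scalar pairs.

### B. Problem Formulation

*1) The Joint RDF.* Let $X=(X_1^{\mathsf T},\dots,X_L^{\mathsf T})^{\mathsf T}$, with $X_i:\Omega\to\mathbb R^{p_i}$, be zero-mean Gaussian with covariance $Q$. The source emits independent copies of $X$. We assume throughout that $Q\succ0$ and $\Delta=(\Delta_1,\dots,\Delta_L)\in(0,\infty)^L$. Unless stated otherwise, $L=2$.

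Under the criteria $\mathbf E\|X_i-\widehat X_i\|^2\le\Delta_i$, the joint RDF is

$$R_X(\Delta)=\min\big\{R_\Sigma:\ 0\prec\Sigma\preceq Q,\ \operatorname{tr}\Sigma_{ii}\le\Delta_i\ \forall i\big\},\qquad R_\Sigma\triangleq\frac12\log\frac{\det Q}{\det\Sigma}.\tag{2}$$

For $L=2$ this is [3, Theorem III.2]. For any $L$ it follows from the Gaussian maximum entropy bound and the realization $X=\widehat X+E$, where $\widehat X$ and $E$ are independent Gaussian RVs and $E$ has covariance $\Sigma$.

*2) The Sum Rate of Separate Encoders.* Encoder $i$ maps $N$ copies of $X_i$ to a message $M_i$ in a finite set, and one decoder receives all messages. A point $(R,\Delta)$ is achievable if, for every $\epsilon>0$, some such code has sum rate at most $R+\epsilon$ and average distortions at most $\Delta_i+\epsilon$. The achievable set is closed, and it is convex by time sharing. Let $R_X^{\rm sep}(\Delta)$ be the least achievable $R$.

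Let $d_1\ge\dots\ge d_n>0$ be the nonzero canonical correlations of $(X_1,X_2)$, that is, the nonzero singular values of $Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2}$. Put $d_j=0$ for $j>n$, and

$$\tau_j\triangleq\frac{d_j}{1+d_j}<\frac12 .$$

Since $R_X\le R_X^{\rm sep}\le R_{X_1}+R_{X_2}$, Gray's bound gives

$$R_X(\Delta)\ge R_X^{\rm sep}(\Delta)-\frac12\sum_{j=1}^n\log\frac1{1-d_j^2}.\tag{3}$$

The subtracted term diverges as $d_1\to1$. Our objective is the best function of the canonical correlations that can replace it.

### C. Main Contributions

1) For two sources and every $\alpha\ge1$, we prove the lower bound
$$R_X(\Delta)\ge R_X^{\rm sep}(\alpha\Delta)-\frac12\sum_{j=1}^n\log^+\!\big(\alpha^{-2}+\tau_j^2\big),\tag{4}$$
where $\log^+=\max(\log,0)$. It needs no symmetry, high-resolution or non-degradedness assumption (Theorem III.1).

2) We prove multiplicative lower bounds that do not depend on the dimensions. For two sources the factor is an explicit function of $d_1$, at most $(1+\sqrt2)/2$ (Theorem III.2). For $L$ sources it is $(1+\sqrt L)/2$ (Theorem III.3).

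3) We construct sources showing that (4) is best possible for every $\alpha\ge1$ and every list $d_1,\dots,d_n$, and that the multiplicative factors cannot be reduced (Theorem III.4).

For two scalar sources, these statements can be obtained by comparing the formulas of [2] and [9]. The contribution concerns vector sources, and arbitrary covariances when $L\ge3$.

## II. Properties of Realizations of Separate Test Channels

Logarithms are natural unless a value is given in bits. Eigenvalues $\lambda_j(\cdot)$ and singular values are listed in nonincreasing order. The positive part of a symmetric matrix $T$ is $T_+$. For a matrix $P\succ0$ with two diagonal blocks, $d_j(P)$ is the $j$th singular value of $P_{11}^{-1/2}P_{12}P_{22}^{-1/2}$, so that $d_j=d_j(Q)$. We write

$$\Xi(B)\triangleq\begin{pmatrix}I&B\\B^{\mathsf T}&I\end{pmatrix}.$$

If $B$ has singular values $b_j<1$, the eigenvalues of $\Xi(B)$ are $1\pm b_j$ and possibly $1$. The off-diagonal block of $\Xi(B)^{-1}$ has singular values $b_j/(1-b_j^2)$.

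A *separate test channel* is specified by a matrix $J=\text{Block-diag}(J_1,\dots,J_L)\succeq0$. Its realization is $U_i=J_i^{1/2}X_i+V_i$, where the $V_i$ are standard Gaussian, independent of each other and of $X$. Its error covariance and rate are

$$S_J\triangleq\operatorname{cov}(X|U)=(Q^{-1}+J)^{-1},\qquad R_J\triangleq I(X;U)=\tfrac12\log\det(I+QJ).$$

The Berger–Tung theorem [6], [7] (see [11] for Gaussian vectors) states that

$$\operatorname{tr}(S_J)_{ii}\le\Delta_i\ \ \forall i\quad\Longrightarrow\quad R_X^{\rm sep}(\Delta)\le R_J.\tag{5}$$

We need three standard properties of canonical correlations.

**Lemma II.1.** *Let $P\succ0$. Let $A$ and $K$ be block diagonal, with $A$ of full row rank and $K\succeq0$. Then*

$$d_j(APA^{\mathsf T})\le d_j(P),\qquad d_j(P+K)\le d_j(P),\qquad d_j(P^{-1})=d_j(P).$$

*Proof.* In the first two cases the normalized off-diagonal block is multiplied by contractions, $F_1$ on the left and $F_2^{\mathsf T}$ on the right. These are $F_i=(A_iP_{ii}A_i^{\mathsf T})^{-1/2}A_iP_{ii}^{1/2}$ and $F_i=(P_{ii}+K_i)^{-1/2}P_{ii}^{1/2}$, respectively.

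In particular, the $d_j$ are invariant under invertible block-diagonal congruences. For the third statement we may therefore take $P$ in canonical form, a direct sum of an identity and matrices $\left(\begin{smallmatrix}1&d\\d&1\end{smallmatrix}\right)$. The inverse of such a matrix has correlation $-d$. ∎

The next theorem converts any joint test channel into a separate one. The diagonal blocks of the error covariance cannot always be matched exactly. They are, however, matched on the linear functions of $X_1$ and $X_2$ that the separate encoders describe, and it suffices to compare the rates there.

**Theorem II.1.** *Let $0\prec\Sigma\preceq Q$ and $\alpha\ge1$. Let $J$ solve the concave program*

$$\max_{J_1\succeq0,\ J_2\succeq0}\ \log\det(Q^{-1}+J)-\alpha\operatorname{tr}(\Sigma J).\tag{6}$$

*(a) $(S_J)_{ii}\preceq\alpha\Sigma_{ii}$ for $i=1,2$.*

*(b) If $J_1=0$ or $J_2=0$, then $R_J\le R_\Sigma$.*

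*(c) Otherwise, put $r_i=\operatorname{rank}J_i$ and $m=\min(r_1,r_2)$. There exist $P\succ0$, with blocks of sizes $r_1,r_2$, and $B,C\in\mathbb R^{r_1\times r_2}$, with singular values $b_j,c_j\in[0,1)$, such that*

$$P\preceq\Xi(B)^{-1},\qquad P_{12}=\big(\Xi(B)^{-1}\big)_{12},\qquad P\preceq\alpha\,\Xi(C)^{-1},\tag{7}$$

$$b_j\le d_j(P)\le d_j,\qquad j=1,\dots,m,\tag{8}$$

$$2R_J=-\log\det P-\sum_{j=1}^m\log(1-b_j^2),\tag{9}$$

$$2(R_J-R_\Sigma)\le\sum_{j=1}^m\log\frac{1-c_j^2}{\alpha^2(1-b_j^2)}.\tag{10}$$

*Proof.* (a) The objective tends to $-\infty$ as $\|J\|\to\infty$, so a maximizer exists. The gradient in $J_i$ is $(S_J)_{ii}-\alpha\Sigma_{ii}$. Optimality over the semidefinite cone gives (a), together with

$$J_i\big(\alpha\Sigma_{ii}-(S_J)_{ii}\big)=0.\tag{11}$$

(c) Choose $A_i\in\mathbb R^{r_i\times p_i}$ whose rows form a basis of the range of $J_i$, normalized by $\alpha A_i\Sigma_{ii}A_i^{\mathsf T}=I$. Then $J_i=A_i^{\mathsf T}K_iA_i$ for some $K_i\succ0$. Let $A$ and $K$ be the corresponding block-diagonal matrices, and put $P=(AQA^{\mathsf T})^{-1}$. The matrix inversion lemma and Sylvester's determinant identity give

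$$AS_JA^{\mathsf T}=(P+K)^{-1},\qquad 2R_J=\log\det(P+K)-\log\det P.$$

By (11), the diagonal blocks of $AS_JA^{\mathsf T}$ are identities. Hence $(P+K)^{-1}=\Xi(B)$ for some $B$. This proves (9) and the first two relations in (7).

Similarly, $A\Sigma A^{\mathsf T}=\alpha^{-1}\Xi(C)$ for some $C$. Since $A\Sigma A^{\mathsf T}\preceq P^{-1}$, the third relation in (7) follows. Both $\Xi(B)$ and $\Xi(C)$ are positive definite, so $b_j,c_j<1$. Lemma II.1 gives (8), because

$$b_j=d_j(P+K)\le d_j(P)=d_j(AQA^{\mathsf T})\le d_j.$$

Finally, realize $X=\widehat X+E$ as in Section I-B. By data processing,

$$2R_\Sigma=2I(X;\widehat X)\ge2I(AX;\widehat X)=-\log\det P-\log\det(A\Sigma A^{\mathsf T}).$$

Here $\det(A\Sigma A^{\mathsf T})=\alpha^{-r_1-r_2}\prod_j(1-c_j^2)\le\alpha^{-2m}\prod_j(1-c_j^2)$. Subtracting from (9) gives (10).

(b) If $J=0$, then $R_J=0$. If exactly one block is nonzero, the same construction gives $AS_JA^{\mathsf T}=I$ and $A\Sigma A^{\mathsf T}=\alpha^{-1}I$. Thus $2R_J=-\log\det P\le2R_\Sigma$. ∎

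## III. Sharp Lower Bounds on the Joint RDF for Multivariate Jointly Gaussian Sources

The matrices in Theorem II.1 need not commute. We compare them through the following classical results [17, Sections II.3 and III.4], in which $\mathcal K$ is any set of $k$ indices.

- *Lidskii's inequality.* For symmetric $F,G$,
$$\sum_{j\in\mathcal K}\lambda_j(F+G)\le\sum_{j\in\mathcal K}\lambda_j(F)+\sum_{j\le k}\lambda_j(G).$$
- *The Gel'fand–Naimark inequality.* For $F,G\succeq0$,
$$\prod_{j\in\mathcal K}\lambda_j(F^{1/2}GF^{1/2})\le\prod_{j\in\mathcal K}\lambda_j(F)\prod_{j\le k}\lambda_j(G).$$
- *Weak majorization.* Let $u,v$ be real vectors of equal length. If, for each $k$, the $k$ largest entries of $u$ have sum at most that of the $k$ largest entries of $v$, then $\sum_jf(u_j)\le\sum_jf(v_j)$ for every convex nondecreasing $f$.

**Lemma III.1.** *Let $P\succ0$ have blocks of sizes $r_1,r_2\ge1$. Put $r=r_1+r_2$, $m=\min(r_1,r_2)$ and $\lambda_j=\lambda_j(P)$. Let $e_1,\dots,e_m$ be the singular values of $P_{12}$.*

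*(a) For every $\mathcal K\subseteq\{1,\dots,m\}$,*

$$\prod_{j\in\mathcal K}\frac{e_j}{\lambda_j}\le\prod_{j=1}^{|\mathcal K|}\frac{d_j(P)}{1+d_j(P)}.$$

*(b) $\lambda_j>2e_j$ for $j\le m$, and*

$$\det P\le\prod_{j=1}^m\lambda_j(\lambda_j-2e_j)\prod_{j=m+1}^{r-m}\lambda_j.$$

*Proof.* Let $O$ be obtained from $P$ by setting both diagonal blocks to zero. Then $\lambda_j(O)=e_j$ for $j\le m$.

(a) The eigenvalues of $T=P^{-1/2}OP^{-1/2}$ are the roots of $\det(O-tP)=0$. They are unchanged by invertible block-diagonal congruences of $P$. In canonical form $P=I+O$, so they are $\pm d_j(P)/(1\pm d_j(P))$ and possibly zero. Hence $\lambda_j(T_+)=d_j(P)/(1+d_j(P))$ for $j\le m$.

Since $O\preceq P^{1/2}T_+P^{1/2}$, we have $e_j\le\lambda_j(P^{1/2}T_+P^{1/2})$. The Gel'fand–Naimark inequality now gives (a).

(b) The matrix $P'=P-2O$ is conjugate to $P$ by $\text{Block-diag}(I,-I)$. Lidskii's inequality for $2O=P+(-P')$ gives

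$$\sum_{j\in\mathcal K}(\lambda_j-2e_j)\ge\sum_{j=1}^{|\mathcal K|}\lambda_{r+1-j},\qquad \mathcal K\subseteq\{1,\dots,m\}.$$

In particular, $\lambda_j-2e_j>0$. Apply weak majorization to the negatives of these two sequences, with $f(u)=-\log(-u)$. We obtain $\prod_{j\le m}(\lambda_j-2e_j)\ge\prod_{j\le m}\lambda_{r+1-j}$, which proves (b). ∎

**Theorem III.1** (Additive lower bound). *For $L=2$, $Q\succ0$, $\Delta\in(0,\infty)^2$ and $\alpha\ge1$, inequality (4) holds. In particular,*

$$0\le R_X^{\rm sep}(\Delta)-R_X(\Delta)\le\frac12\sum_{j=1}^n\log\Big(1+\frac{d_j^2}{(1+d_j)^2}\Big)\le\frac n2\log\frac54,\tag{12}$$

$$R_X^{\rm sep}(\alpha^*\Delta)\le R_X(\Delta),\qquad\alpha^*\triangleq\frac{1+d_1}{\sqrt{1+2d_1}}<\frac2{\sqrt3}.\tag{13}$$

*Proof.* Let $\Sigma$ attain (2), and let $J$ solve (6). By (5) and Theorem II.1(a), $R_X^{\rm sep}(\alpha\Delta)\le R_J$. In case (b) of that theorem we are done, so consider case (c).

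In the notation of Lemma III.1, relations (7) give, for $j\le m$,

$$e_j=\frac{b_j}{1-b_j^2},\qquad\lambda_j\le\frac\alpha{1-c_j}.$$

Put $t_j=e_j/\lambda_j$ and $z_j=(1-c_j)/(1-b_j^2)$. Then $z_jb_j\le\alpha t_j$, and

$$\frac{1-c_j^2}{1-b_j^2}=z_j\big(2-z_j(1-b_j^2)\big)=1+z_j^2b_j^2-(1-z_j)^2\le1+\alpha^2t_j^2.$$

By (10),

$$2(R_J-R_\Sigma)\le\sum_{j=1}^m\log^+(\alpha^{-2}+t_j^2).$$

Terms with $t_j=0$ vanish. By Lemma III.1(a) and (8), the product of any $k$ of the remaining $t_j$ is at most $\tau_1\cdots\tau_k$. In particular, at most $n$ of them remain. The function $u\mapsto\log^+(\alpha^{-2}+e^{2u})$ is nonnegative, convex and nondecreasing. Weak majorization of the $\log t_j$ by the $\log\tau_j$ therefore gives (4).

Taking $\alpha=1$ gives (12). Taking $\alpha=(1-\tau_1^2)^{-1/2}=\alpha^*$ makes every term of the sum in (4) vanish, which gives (13). ∎

At low rates an additive bound says little. The same test channel also satisfies a multiplicative bound.

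**Theorem III.2** (Multiplicative lower bound). *For $L=2$, $Q\succ0$ and $\Delta\in(0,\infty)^2$,*

$$R_X(\Delta)\ge\frac{R_X^{\rm sep}(\Delta)}{\kappa(d_1)},\qquad\kappa(d)\triangleq\max_{0\le x\le d}\frac{1+x}{1+x^2}=\begin{cases}\dfrac{1+d}{1+d^2},&d\le\sqrt2-1,\\[2mm]\dfrac{1+\sqrt2}2,&d\ge\sqrt2-1.\end{cases}$$

*Proof.* Take $\Sigma$ and $J$ as in the preceding proof, with $\alpha=1$. Again only case (c) of Theorem II.1 needs an argument. Put $u_j=\min(b_j,c_j)$.

The two matrix inequalities in (7) give $\lambda_j\le1/(1-u_j)$ for $j\le m$, and $\lambda_j\le1$ for $j>m$. The function $\lambda(\lambda-2e)$ increases for $\lambda>2e$. Thus Lemma III.1(b) yields

$$\det P\le\prod_{j=1}^m\frac1{1-u_j}\Big(\frac1{1-u_j}-\frac{2b_j}{1-b_j^2}\Big),$$

with all factors positive. Define

$$F_u(x)=\log\frac{(1-u)^2}{1-x^2-2x(1-u)},\qquad H_u(x)=\log\frac{1-u^2}{1-x^2}.$$

By (9) and (10),

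$$2R_J\ge\sum_jF_{u_j}(b_j),\qquad2(R_J-R_\Sigma)\le\sum_jH_{u_j}(b_j).\tag{14}$$

Fix $j$ and write $u=u_j$. Both functions vanish at $x=u$. For $u\le x\le b_j$, the denominator in $F_u$ is positive, because it decreases in $x$ and is positive at $b_j$. It is also at most $(1-x)^2$, because $1-u\ge1-x$. Hence

$$F_u'(x)=\frac{2(1+x-u)}{1-x^2-2x(1-u)}\ge\frac2{(1-x)^2},\qquad\frac{H_u'(x)}{F_u'(x)}\le\frac{x(1-x)}{1+x}=1-\frac{1+x^2}{1+x}.$$

By (8), $x\le d_1$, so the last expression is at most $1-1/\kappa(d_1)$. Integrating and using (14), we get $R_J-R_\Sigma\le(1-1/\kappa(d_1))R_J$. Therefore $R_J\le\kappa(d_1)R_\Sigma$. ∎

**Remark III.1.** The test channel in both theorems comes from two convex programs, (2) and (6), and uses no time sharing. For $\alpha=1$ we have $R_X(\Delta)\le R_X^{\rm sep}(\Delta)\le R_J$, so its rate is within the stated gaps of the minimum sum rate.

Moreover, Theorem II.1(a) is a matrix inequality. Both theorems therefore hold for any finite family of criteria $\operatorname{tr}(W\Sigma_{ii})\le\Delta_W$, with $W\succeq0$ and $\Delta_W>0$, each involving a single source. This includes componentwise criteria.

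The multiplicative bound extends to any number of sources, by a different argument that allows time sharing.

**Theorem III.3** (Any number of sources). *For $L\ge2$, arbitrary $p_1,\dots,p_L$, $Q\succ0$ and $\Delta\in(0,\infty)^L$,*

$$R_X(\Delta)\ge\frac2{1+\sqrt L}\,R_X^{\rm sep}(\Delta).$$

*Proof.* See Appendix A. ∎

To show that these bounds are sharp, we need a converse for all separate codes. The next lemma adapts the remote-source argument of [9], [10] to products of equicorrelated sources. We say that an $L\times L$ covariance has *type* $(\mu,\nu)$ if it has eigenvalue $\mu$ on $(1,\dots,1)^{\mathsf T}$ and eigenvalue $\nu$ on the orthogonal complement.

**Lemma III.2.** *Let $X_i=(X_{i,1},\dots,X_{i,n})^{\mathsf T}$. Suppose the vectors $(X_{1,k},\dots,X_{L,k})$, $k=1,\dots,n$, are independent, with covariances of types $(\mu_k,\nu_k)$, where $\mu_k>\nu_k>0$. For $k$ in a set $\mathcal K\subseteq\{1,\dots,n\}$, let $x_k,y_k>0$ satisfy*

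$$\frac1{y_k}-\frac1{x_k}=\frac1{\nu_k}-\frac1{\mu_k},\qquad x_k^2+(L-1)y_k^2=x_k+(L-1)y_k.\tag{15}$$

*Then, for every $\Delta$,*

$$2R_X^{\rm sep}(\Delta)+\sum_{i=1}^L\Delta_i\ge\sum_{k\in\mathcal K}\Big(\log\frac{\mu_k\nu_k^{L-1}}{x_ky_k^{L-1}}+x_k+(L-1)y_k\Big).$$

*Proof.* See Appendix B. ∎

**Theorem III.4** (Extremal sources).

*(a) Fix $1>d_1\ge\dots\ge d_n>0$ and $\alpha\ge1$. Over all Gaussian pairs with $Q\succ0$ and these nonzero canonical correlations, and all $\Delta$,*

$$\sup\big\{R_X^{\rm sep}(\alpha\Delta)-R_X(\Delta)\big\}=\frac12\sum_{j=1}^n\log^+(\alpha^{-2}+\tau_j^2).$$

*The supremum is attained if $\alpha^{-2}+\tau_n^2\ge1$, and in particular if $\alpha=1$. No factor smaller than $\alpha^*$ makes (13) valid for all these sources.*

*(b) For $0<d<1$, the supremum of $R_X^{\rm sep}(\Delta)/R_X(\Delta)$ over pairs with $d_1\le d$ is $\kappa(d)$. Over $L$-tuples it is $(1+\sqrt L)/2$. Both suprema are taken over $Q\succ0$ and $\Delta$ with $R_X(\Delta)>0$.*

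*Proof.* The upper bounds are Theorems III.1–III.3.

(a) We take $n$ independent scalar pairs. Let $\mathcal K=\{k:\alpha^{-2}+\tau_k^2\ge1\}$. For $k\in\mathcal K$, put $b_k=\alpha\tau_k$ and $s_k=1/(1+b_k^2)$. The definition of $\mathcal K$ gives $b_k\le d_k/\sqrt{1+2d_k}<d_k$. Set

$$\nu_k=\frac{s_k(1-b_k^2)}\alpha,\qquad\mu_k=\nu_k\frac{1+d_k}{1-d_k},\qquad x_k=s_k(1+b_k),\qquad y_k=s_k(1-b_k).$$

A pair of type $(\mu_k,\nu_k)$ has correlation $d_k$. Both sides of the first equation in (15) equal $2b_k/(s_k(1-b_k^2))$, and both sides of the second equal $2s_k$.

For $k\notin\mathcal K$, take a pair with correlation $d_k$ and both variances equal to $\epsilon>0$. Let

$$\Delta_1=\Delta_2=\alpha^{-1}\sum_{k\in\mathcal K}s_k+(n-|\mathcal K|)\epsilon.$$

Lemma III.2 gives

$$2R_X^{\rm sep}(\alpha\Delta)\ge\sum_{k\in\mathcal K}\log\frac{\mu_k\nu_k}{x_ky_k}-2\alpha(n-|\mathcal K|)\epsilon.$$

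For the joint encoder, leave the pairs outside $\mathcal K$ undescribed. For $k\in\mathcal K$, use the error covariance $\Sigma^{(k)}$ of type $\big(s_k(1+b_k^2)/\alpha,\ \nu_k\big)$. It is dominated by the source covariance, since $b_k^2\le d_k$, and its diagonal entries are $s_k/\alpha$. This choice is feasible in (2), so

$$2R_X(\Delta)\le\sum_{k\in\mathcal K}\log\frac{\mu_k\nu_k}{\det\Sigma^{(k)}}.$$

Now $\det\Sigma^{(k)}/(x_ky_k)=(1+b_k^2)/\alpha^2=\alpha^{-2}+\tau_k^2$. Subtract the two bounds and let $\epsilon\to0$. If $|\mathcal K|=n$, no limit is needed. For $1\le\alpha<\alpha^*$ the supremum is positive, which proves the last assertion of (a).

(b) Take $L$ scalar sources with unit variances and common correlation $\rho\in(0,1)$, so that $\mu=1+(L-1)\rho$ and $\nu=1-\rho$. For small $\epsilon>0$, let

$$x=\frac\mu{1+\epsilon\mu},\qquad y=\frac\nu{1+\epsilon\nu},\qquad\Delta_i=\frac{x+(L-1)y}L.$$

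The first equation in (15) holds. The second holds after multiplying $\mu,\nu,x,y,\Delta$ by a suitable common factor, which changes neither rate. Hence

$$2R_X^{\rm sep}(\Delta)\ge\log(1+\epsilon\mu)+(L-1)\log(1+\epsilon\nu)=L\epsilon+O(\epsilon^2).$$

Put $\eta=L-\sum_i\Delta_i=L\epsilon\big(1+(L-1)\rho^2\big)+O(\epsilon^2)$. The covariance of type $(\mu-\eta,\nu)$ is feasible in (2), so $0<2R_X(\Delta)\le\eta/\mu+O(\epsilon^2)$. Therefore

$$\liminf_{\epsilon\to0}\frac{R_X^{\rm sep}(\Delta)}{R_X(\Delta)}\ge\frac{1+(L-1)\rho}{1+(L-1)\rho^2}.$$

For $L=2$ and $\rho=\min(d,\sqrt2-1)$, this equals $\kappa(d)$. For general $L$ and $\rho=1/(1+\sqrt L)$, it equals $(1+\sqrt L)/2$. ∎

## IV. Evaluation of the Bounds

*Case 1.* The source of [3, Section IV] has $p_1=p_2=2$ and is not in canonical form. Its canonical correlations are $d_1\approx0.5875$ and $d_2\approx0.2709$. Gray's bound (3) limits the gain of joint encoding to $I(X_1;X_2)\approx0.360$ bit. Inequality (12) limits it to 0.125 bit, for all distortion pairs. By (13), separate encoders can instead use the rate $R_X(\Delta)$ and increase each distortion by less than 7.7%.

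*Case 2.* Take two scalar sources with unit variances and correlation $1/2$, and let $\Delta_1=\Delta_2=9/16$. Up to scale, this is the source of Theorem III.4(a) with $n=1$ and $\alpha=1$. The formula of [2] gives $R_X=\frac12\log\frac{12}5$, and that of [9] gives $R_X^{\rm sep}=\frac12\log\frac83$. The difference is $\frac12\log\frac{10}9$, which equals the bound in (12) for $\tau_1=1/3$.

## V. Conclusion

For two Gaussian vectors with nonsingular covariance, the optimal test channel of the joint RDF can be replaced by one that acts on each source separately. The worst-case additive cost is an explicit sum over the canonical correlations, even though the coding problem does not in general decompose over canonical pairs. The worst-case distortion factor and rate ratio are also determined, the latter for any number of sources.

The results concern the sum rate only, and they do not determine $R_X^{\rm sep}$ for a general source. A correlation-dependent counterpart of (4) for $L\ge3$ remains open.

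## VI. Appendices

### A. Proof of Theorem III.3

Put $a=2/(1+\sqrt L)$, so that $(L-1)a^2/4=1-a$. For $P\succ0$ and block-diagonal $J\succeq0$, define

$$\Psi(P,J)=a\log\frac{\det(P+J)}{\det P}+\operatorname{tr}(P+J)^{-1},\qquad G(P)=\min_J\Psi(P,J).$$

The minimum exists because $\Psi\to\infty$ as $\|J\|\to\infty$. Let $\phi(q)=q$ for $q\le1$ and $\phi(q)=1+\log q$ for $q\ge1$. In Steps 1 and 2 we prove that

$$G(Q^{-1})\le\operatorname{tr}\phi(Q)\qquad\text{for every }Q\succ0.\tag{16}$$

*Step 1: the gradient at a minimizer.* Let $J$ attain $G(P)$, and put $S=(P+J)^{-1}$ and $\Gamma=aS-S^2$. The gradient of $\Psi$ in $J_i$ is $\Gamma_{ii}$, so $\Gamma_{ii}\succeq0$.

The matrix $Z=\frac{a^2}4I-\Gamma=(S-\frac a2I)^2$ is positive semidefinite, with $Z_{ii}\preceq\frac{a^2}4I$. The Cauchy–Schwarz inequality gives the standard pinching bound $v^{\mathsf T}Zv\le L\sum_iv_i^{\mathsf T}Z_{ii}v_i$. Thus $Z\preceq\frac{La^2}4I$, that is,

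$$\Gamma\succeq-(1-a)I.\tag{17}$$

*Step 2: deformation of the source.* Let $D=(I-Q^{-1})_+$, and for $0\le t\le1$ put

$$P_t=Q^{-1}+(1-t)D,\qquad g(t)=G(P_t)-\operatorname{tr}\phi(P_t^{-1}).$$

Comparison with $J=0$ shows that the minimizers for all $t$ lie in one compact set. Hence $g$ is continuous. Since $P_0\succeq I$, the choice $J=0$ also gives $g(0)\le0$.

The matrices $P_t$ and $D$ commute. On the range of $D$ we have $P_t\preceq I$, and on its kernel $P_t$ does not depend on $t$. Consequently,

$$\operatorname{tr}\phi(P_t^{-1})=\text{const}-\log\det P_t,\qquad\operatorname{tr}(DP_t^{-1})\ge\operatorname{tr}D.$$

Fix $t<1$ and a minimizer $J$ for $P_t$. The smooth function $h(s)=\Psi(P_s,J)-\operatorname{tr}\phi(P_s^{-1})$ satisfies $h\ge g$ and $h(t)=g(t)$. By (17),

$$h'(t)=-\operatorname{tr}(D\Gamma)-(1-a)\operatorname{tr}(DP_t^{-1})\le0.$$

So the upper right Dini derivative of $g$ is nonpositive on $[0,1)$. As $g$ is continuous, it is nonincreasing. Thus $g(1)\le0$, which is (16).

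*Step 3: individual distortions.* For $0\prec\Sigma\preceq Q$, Hadamard's inequality in an eigenbasis of $Q$ gives $\operatorname{tr}\phi(Q)\le2R_\Sigma+\operatorname{tr}\Sigma$. Here we use $\phi(q)=\min_{0<\sigma\le q}\{\log(q/\sigma)+\sigma\}$.

Apply this inequality and (16) to the scaled sources $\sqrt{w_i}X_i$, where $w_i>0$, with $\Sigma$ the correspondingly scaled minimizer of (2). After undoing the scaling, we obtain a separate test channel such that

$$2aR_J+\sum_iw_i\operatorname{tr}(S_J)_{ii}\le2R_X(\Delta)+\sum_iw_i\Delta_i.\tag{18}$$

Suppose that $(R_X(\Delta)/a,\Delta)$ is not achievable. The achievable set is closed, convex, and closed under increasing any coordinate. Hence some linear functional with nonnegative coefficients is strictly smaller at this point than its infimum over the set.

The set lies in the nonnegative orthant, so we may increase all coefficients slightly and keep the strict inequality. Rescale them so that the coefficient of the rate is $2a$. This contradicts (5) and (18). ∎

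### B. Proof of Lemma III.2

Realize $X_{i,k}=W_k+Z_{i,k}$ with independent Gaussian RVs, where $W_k$ has variance $(\mu_k-\nu_k)/L$ and $Z_{i,k}$ has variance $\nu_k$. Put

$$T_k=\frac1{\sqrt L}\sum_iX_{i,k},\qquad\theta_k=\frac1{\nu_k}-\frac1{\mu_k},\qquad\widetilde W_k=\frac{\mu_k\sqrt L}{\mu_k-\nu_k}W_k.$$

A covariance computation shows that $\widetilde W_k-T_k$ is independent of $X$ and has variance $1/\theta_k$.

Consider a code of length $N$ with messages $M=(M_1,\dots,M_L)$, sum rate $R$, and distortions $D_i$. With $t$ denoting time and mmse the minimum mean-square error, define

$$\bar x_k=\frac1N\sum_t\operatorname{mmse}(T_{k,t}|M),\qquad\bar y_k=\frac1{NL}\sum_{i,t}\operatorname{mmse}(X_{i,k,t}|M,W^N).$$

Then $\bar x_k\le\mu_k$ and $\bar y_k\le\nu_k$.

*The rate.* We have $NR\ge I(W^N;M)+I(X^N;M|W^N)$. The average error in estimating $\widetilde W_k$ from $M$ is $\bar x_k+1/\theta_k$. The Gaussian maximum entropy bound and concavity of the logarithm give

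$$2R\ge\sum_k\Big(\log\frac{1+\theta_k\mu_k}{1+\theta_k\bar x_k}+L\log\frac{\nu_k}{\bar y_k}\Big).\tag{19}$$

In particular, $\bar y_k>0$.

*The distortions.* Given $W^N$, the pairs $(X_i^N,M_i)$ are independent. Therefore the error covariance of $(X_{1,k,t},\dots,X_{L,k,t})$ given $(M,W^N)$ is diagonal. Its time average has quadratic form $\bar y_k$ at $(1,\dots,1)^{\mathsf T}/\sqrt L$, and trace $(L-1)\bar y_k$ on the orthogonal complement. Removing $W^N$ from the conditioning cannot decrease the errors, so

$$\sum_iD_i\ge\sum_k\big(\bar x_k+(L-1)\bar y_k\big).\tag{20}$$

The estimates $\mathbf E\{T_{k,t}|M\}$ and $\widetilde W_{k,t}$ of $T_{k,t}$ have uncorrelated errors. Their best time-invariant convex combination is a function of $(M,W^N)$, so

$$\bar y_k\le\frac{\bar x_k}{1+\theta_k\bar x_k}.\tag{21}$$

*The scalar minimization.* Adding (19) and (20) gives $2R+\sum_iD_i\ge\sum_k\Phi_k(\bar x_k,\bar y_k)$, where

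$$\Phi_k(x,y)=\log\frac{1+\theta_k\mu_k}{1+\theta_kx}+L\log\frac{\nu_k}y+x+(L-1)y.$$

Every $\Phi_k(\bar x_k,\bar y_k)$ is nonnegative, so we may discard the indices outside $\mathcal K$.

Let $k\in\mathcal K$. By (15), $y_k<x_k$ and $x_k(x_k-1)=(L-1)y_k(1-y_k)$, which force $y_k<1$. Thus $v=(L-1)(1-y_k)$ lies in $(0,L-1)$. Add to $\Phi_k$ the term

$$(1+v)\log\frac{y(1+\theta_kx)}x.$$

This term is nonpositive at $(\bar x_k,\bar y_k)$ by (21), and zero at $(x_k,y_k)$ by (15). Up to a constant, the resulting function is

$$\Big[v\log\Big(\theta_k+\frac1x\Big)-\log x+x\Big]+\Big[(L-1)y-(L-1-v)\log y\Big].$$

Both brackets are convex on $(0,\infty)$. The derivative of the first at $x_k$ is $(x_k^2-x_k-vy_k)/x_k^2=0$, and the derivative of the second vanishes at $y_k$. Hence $\Phi_k(\bar x_k,\bar y_k)\ge\Phi_k(x_k,y_k)$.

Finally, $1+\theta_k\mu_k=\mu_k/\nu_k$ and $1+\theta_kx_k=x_k/y_k$, so $\Phi_k(x_k,y_k)$ is the summand stated in the lemma. The bound holds for every code, and hence for every achievable point. ∎

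## References

[1] R. M. Gray, "A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[2] J.-J. Xiao and Z.-Q. Luo, "Compression of correlated Gaussian sources under individual distortion criteria," in *Proc. 43rd Allerton Conf.*, 2005.

[3] E. Stylianou, C. D. Charalambous, and T. Charalambous, "Joint rate distortion function of a tuple of correlated multivariate Gaussian sources with individual fidelity criteria," in *Proc. IEEE ISIT*, 2021; arXiv:2102.07236.

[4] E. Stylianou, C. D. Charalambous, and T. Charalambous, "Implicit and explicit formulas of the joint RDF for a tuple of multivariate Gaussian sources with individual square-error distortions," arXiv:2508.16301, 2025.

[5] S. Chen, J. Gao, Y. Shi, Y. Wu, G. Caire, H. V. Poor, and W. Zhang, "On the Gaussian-quadratic rate-distortion function for vector sources with individual distortion constraints," arXiv:2607.09545, 2026.

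[6] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, G. Longo, Ed. Springer, 1978.

[7] S.-Y. Tung, *Multiterminal Source Coding*, Ph.D. dissertation, Cornell Univ., 1978.

[8] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

[9] A. B. Wagner, S. Tavildar, and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[10] J. Wang, J. Chen, and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[11] J. Wang and J. Chen, "Vector Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[12] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[13] H. Feng, "On the rate loss of multiterminal source codes," in *Proc. IEEE ISIT*, 2006.

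[14] Y. Yang and Z. Xiong, "The supremum sum-rate loss of quadratic Gaussian direct multiterminal source coding," in *Proc. Inf. Theory Appl. Workshop*, 2008.

[15] Y. Yang, Y. Zhang, and Z. Xiong, "On the sum-rate loss of quadratic Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 57, no. 9, 2011.

[16] J. Chen, L. Xie, Y. Chang, J. Wang, and Y. Wang, "Generalized Gaussian multiterminal source coding: The symmetric case," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[17] R. Bhatia, *Matrix Analysis*. Springer, 1997.
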